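\documentclass{llncs}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{Attainable Frequency Bounds for Decomposable Families of Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A decomposable family of itemsets yields bounds on the frequency of any query itemset. These bounds are tight for distributions, but the family was mined from a dataset with a known number of transactions. We ask how much of the interval such a dataset can attain. The lower end is always attained. The upper end is attained if the query, or every member of the family, has at most two items. In all other cases we determine the worst error up to an absolute constant: for queries of size $q$, itemsets of size at most $w$, and largest attainable support at most $u$, it is $\Theta(\min\{qu,\sqrt{q2^wu},q2^w\})$ transactions. The bound does not depend on the number of attributes or on the size of the junction tree. The proof gives a polynomial-time algorithm that builds a dataset attaining a $1/(2q-3)$ fraction of the upper end, which is optimal up to a constant factor. For $u=1$ we obtain the sharp ratio $q-1$.
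\end{abstract}

\section{Introduction}

A collection of itemsets is often used in place of the data, and one then needs to know what it implies about the itemsets that were left out. The classical answer is the range of the query frequency over all distributions that fit the collection~\cite{hailperin}. Computing this range is hard in general~\cite{tatti,kaski}. Tatti and Heikinheimo~\cite{th} proposed to select a \emph{decomposable} family, one whose members can be arranged in a junction tree, and gave an algorithm, \textsc{QueryTree}, that finds the range for such a family.

The data, however, consists of $N$ whole transactions, and $N$ is normally known. In this paper we ask whether a dataset of that size can attain the bounds, and by how much it can fall short. The difference matters when counts are small. In disclosure control, for example, a count is considered safe if the published information leaves it a wide range~\cite{sullivant}.

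For an example, take the attributes $a,\ldots,f$ and the four transactions
\[
000000,\qquad 011110,\qquad 101011,\qquad 110101 .
\]
Let the maximal itemsets of the family be $abc$, $ad$, $be$ and $cf$, and let the query be $def$. Combine the four observed values of $abc$ with $def=000$ and $def=111$. The uniform distribution on these eight vectors fits the family, and \textsc{QueryTree} reports the upper bound $1/2$. Yet no dataset of four transactions reaches it. Any two of its transactions agree on one of $a,b,c$, say on $a$, and only one transaction with that value of $a$ has $d=1$. The largest attainable frequency is $1/4$.

Our main result, Theorem~\ref{thm:main}, determines how large this error can be, up to an absolute constant, for every query size, itemset size and support level. The difficulty is that even three query items may be joined by arbitrarily long paths in the junction tree, so we cannot afford a rounding loss at every clique. We round whole paths at once and lose only where the tree branches.

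Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:gap} states the main results. The rounding algorithm is described in Section~\ref{sec:round} and the matching construction in Section~\ref{sec:large}. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. All proofs are in the Appendix.

\section{Preliminaries and Notations}
\label{sec:prel}

An \emph{instance} consists of a dataset $D$ of $N$ binary transactions over attributes $A$, a decomposable family $\G$, and a nonempty query $Q\subseteq A$. Here $\G$ is downward closed and covers $A$, and it has a \emph{junction tree} $\T$. The nodes of $\T$, called \emph{cliques}, are members of $\G$ and include all maximal members, and the cliques containing any given attribute form a subtree. The intersection of two adjacent cliques is their \emph{separator}, which may be empty. The \emph{width} of $\G$ is the size of its largest member.

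A \emph{cell} of a clique or separator $C$ is a vector $x\in\{0,1\}^C$. Cells at different places of the tree are regarded as different. Let $n(x)$ be the number of transactions of $D$ that agree with $x$. By inclusion--exclusion, these counts carry the same information as $N$ and the frequencies of $\G$.

A \emph{table} is a nonnegative function on $\{0,1\}^A$, so a dataset is an integral table. A table is \emph{consistent} if its marginals on the cliques are given by $n$. The \emph{support} of $Q$ is the mass of the vectors with $Q=1$. We write $\alpha^*,\beta^*$ for the smallest and largest support in a consistent table, and $\alpha,\beta$ for the smallest and largest support in a consistent dataset. Thus \textsc{QueryTree} returns $[\alpha^*/N,\beta^*/N]$.

A \emph{weighting} $\mu$ is a nonnegative function on the cells of the cliques such that adjacent cliques have the same marginal on their separator. All cliques then have the same total, the \emph{value} $|\mu|$. A cell of $C$ is \emph{good} if it equals $1$ on $Q\cap C$. Its \emph{capacity} $\kappa(x)$ is $n(x)$ if it is good and $0$ otherwise. A \emph{packing} is a weighting with $\mu\le\kappa$. The next lemma collects known facts~\cite{vorobev,ak,wg} in the form we need.

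\begin{lemma}
\label{lem:packing}
Every weighting consists of the marginals of a table, which can be chosen integral if the weighting is. On any subtree of $\T$ whose cliques cover $Q$, the largest value of a packing is $\beta^*$, and the largest value of an integral packing is $\beta$.
\end{lemma}

\section{The Gap of a Query}
\label{sec:gap}

The lower end of the interval causes no error.

\begin{proposition}
\label{prop:lower}
In every instance $\alpha=\alpha^*$, and this number is found by one maximum flow computation.
\end{proposition}

We therefore study the \emph{gap} $\beta^*-\beta$. For positive integers $q,w,u$, let $\Gamma(q,w,u)$ be the supremum of the gap over all instances with $|Q|\le q$, width at most $w$, and $\beta\le u$. The numbers of attributes and transactions are unrestricted.

\begin{theorem}
\label{thm:main}
If $q\le2$ or $w\le2$, then $\Gamma(q,w,u)=0$. Otherwise
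\[
\frac{L}{256}\le\Gamma(q,w,u)\le 2L,
\qquad\text{where } L=\min\bigl\{qu,\ \sqrt{q2^wu},\ q2^w\bigr\}.
\]
\end{theorem}

The worst gap is linear in the support up to $u=2^w/q$, grows as a square root up to $u=q2^w$, and then stops growing. In particular, \textsc{QueryTree} overstates the largest attainable frequency by $O(q2^w/N)$ at most.

The search algorithm of~\cite{th} produces a Chow--Liu tree in its first round and a family of width at most three in its second. After the first round all bounds are attained. Width three already allows the following.

\begin{corollary}
\label{cor:three}
For every power of two $N\ge4$ there is an instance of width three with $N$ transactions and $|Q|<N^2$ in which $\beta^*\ge N/2$ and $\beta\le1$.
\end{corollary}

When $\beta=1$, the family reveals that at most one transaction satisfies the query. In this case we can give the best constant.

\begin{theorem}
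\label{thm:one}
If $|Q|=q\ge2$ and $\beta=1$, then $\beta^*\le q-1$. Equality is possible whenever $q-1$ is a prime power.
\end{theorem}

\section{Rounding a Packing}
\label{sec:round}

By Lemma~\ref{lem:packing} we may replace $\T$ by a minimal subtree covering $Q$, which we call the \emph{reduced tree}. If it is a single clique, the support is determined and the gap is zero. Otherwise each leaf contains an item of $Q$ that lies in no other clique of the subtree, so there are at most $|Q|$ leaves.

\subsection{Definition of the Algorithm}

A clique $B$ of the reduced tree is a \emph{hub} if its degree $d_B$ is not two. The hubs cut the tree into paths, called \emph{segments}.

With a segment $C_0,\ldots,C_t$ we associate a network. Its vertices are a source, a sink, and the cells of the $t$ separators. Each cell $x$ of $C_i$ is an arc of capacity $\kappa(x)$. The arc starts at the restriction of $x$ to the preceding separator, or at the source if $i=0$. It ends at the restriction of $x$ to the next separator, or at the sink if $i=t$. A packing is then the same as a feasible flow in every segment, such that the flows agree on the cells of shared hubs.

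Let $\mu$ and $m$ be packings. A \emph{route} of $\mu-m$ is a simple source--sink path that uses an arc $x$ forwards only if $\mu(x)>m(x)$, and backwards only if $\mu(x)<m(x)$. A simple source--sink path uses exactly one cell of each of its two hubs, and uses both forwards. A \emph{bundle} is a choice of one such path in every segment, where paths meeting at a hub use the same cell of it.

We say that $\mu$ \emph{covers} $m$ if $\mu\ge m$ on the cells of the hubs. Nothing is required inside the segments. This freedom lets Algorithm~\ref{alg:round} revise its earlier choices there.

\begin{algorithm}
\caption{\textsc{RoundTree}. The output is an integral packing.}
\label{alg:round}
\begin{algorithmic}
\STATE $m\leftarrow0$; $\mu\leftarrow$ a packing of largest value.
\WHILE{$|\mu|>|m|$}
\STATE Find a bundle of routes of $\mu-m$.
\STATE Augment $m$ by one unit along the route in each segment.
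\STATE $\mu\leftarrow$ a packing of largest value that covers $m$. \COMMENT{A linear program.}
\ENDWHILE
\STATE \textbf{return} $m$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

We show that each round lowers $|\mu|$ by at most $2|Q|-4$. With a well-chosen bundle the loss is much smaller as long as $|\mu|-|m|$ is large. This gives the first two bounds below, and a one-step rounding gives the third.

\begin{theorem}
\label{thm:upper}
Every instance with $|Q|=q\ge2$ and width at most $w$ satisfies
\[
\beta^*-\beta\le\min\bigl\{2(q-2)\beta,\ \sqrt{(q-2)2^w\beta},\ 2(q-2)2^w\bigr\}.
\]
\textsc{RoundTree} yields a consistent dataset with support at least $\beta^*/(2q-3)$, in time polynomial in $N$ and $|\G|$.
\end{theorem}

The theorem and its proof apply to categorical attributes as well, with $2^w$ replaced by the largest number of cells in a clique. The next statement uses the fact that the attributes are binary.

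\begin{proposition}
\label{prop:two}
If the width is at most two, then $\beta=\beta^*$.
\end{proposition}

\section{Families with Large Gaps}
\label{sec:large}

\subsection{From Labellings to Itemsets}

Fix $w\ge2$ and put $h=2^{w-1}$. A \emph{scheme} on a finite set $\Omega$ of \emph{rows} is a tree whose nodes, called \emph{stations}, each label the rows with at most $h$ labels. For any two adjacent stations, one of the two labellings must be a function of the other. Some stations are \emph{tests}, and some labels used by a test are \emph{marked}.

\begin{lemma}
\label{lem:scheme}
Every scheme gives an instance of width at most $w$, with $|\Omega|$ transactions and one query item per test. It can be built in time polynomial in $h$ and the size of the scheme. In every consistent dataset, each transaction has a label at each station, and the following hold.
\begin{enumerate}
\item[(a)] Its labels at two adjacent stations are those of some common row.
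\item[(b)] Each label is carried by as many transactions as rows.
\item[(c)] Each marked label is carried by at most one transaction with $Q=1$.
\end{enumerate}
Moreover, every $z\colon\Omega\to[0,1]$ with total at most $1$ on each marked label gives a packing of value $\sum_i z(i)$, which is integral if $z$ is.
\end{lemma}

A star-shaped scheme encodes matchings in a partite hypergraph. It follows that the factor of \textsc{RoundTree} has the right order for any efficient algorithm.

\begin{proposition}
\label{prop:hard}
Computing $\beta$ is $\mathbf{NP}$-hard for $|Q|=3$. Let $\varepsilon>0$ and let $q$ be a sufficiently large constant. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm finds a consistent dataset with support at least $(12+\varepsilon)\beta/q$ for all instances with $|Q|=q$.
\end{proposition}

\subsection{The Construction}
\label{sec:construction}

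Let $w\ge3$, and let $u\ge1$ and $g\ge4$ be powers of two. Put $N=ug$ and $\Omega=\{0,\ldots,N-1\}$. An \emph{interval} is a set $\{j2^s,\ldots,(j+1)2^s-1\}\subseteq\Omega$, and $I_0,I_1$ denote the halves of an interval $I$. The $u$ intervals of length $g$ are the \emph{groups}. We want any two rows of a group to exclude each other. A station may have too few labels to tell all rows apart, so the scheme locates each pair by a binary search.

Put $b=N$ if $N\le h$, and $b=h/4$ otherwise. The station $\langle U_1,\ldots,U_t\rangle$ gives one label to each listed set, and one more to the remaining rows if there are any. A \emph{checker} for a set $U$ and a list of perfect matchings of $U$ is the station listing the singletons of $U$. It has one child for each matching. This child is a test that lists the matched pairs and marks their labels.

For disjoint intervals $I,J$ of length at least $b$, the tree $T(I,J)$ has the root $\langle I,J\rangle$, with one child defined as follows.
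\begin{enumerate}
\item If $|I|=|J|=b$, the child is a checker for $I\cup J$, with $b$ matchings that partition the pairs between $I$ and $J$.
\item Otherwise, say $|I|>b$. The child is $\langle I_0,I_1,J\rangle$, with the subtrees $T(I_0,J)$ and $T(I_1,J)$.
\end{enumerate}
For an interval $I$ of length at least $b$, the tree $T(I)$ has the root $\langle I\rangle$, again with one child.
\begin{enumerate}
\item If $|I|=b$, the child is a checker for $I$, with the matchings $i\mapsto i\oplus t$ for $0<t<\min(g,b)$. Here $\oplus$ is bitwise exclusive or.
\item Otherwise the child is $\langle I_0,I_1\rangle$, with the subtrees $T(I_0)$ and $T(I_1)$. If $|I|\le g$, it also has the subtree $T(I_0,I_1)$.
\end{enumerate}

\begin{theorem}
\label{thm:large}
The tree $T(\Omega)$ is a scheme. Its instance satisfies $\beta\le u$, $\beta^*\ge ug/2$, and $|Q|\le N(g-1)/b$.
\end{theorem}

Corollary~\ref{cor:three} is the case $w=3$, $u=1$, $g=N$.

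\section{Related Work}
\label{sec:related}

Frequency constraints with a prescribed number of transactions were studied by Calders~\cite{calders} from the viewpoint of complexity. For contingency tables, Ho\c{s}ten and Sturmfels~\cite{hs} showed how to compute the worst gap of a fixed model, and Sullivant~\cite{sullivant} found non-decomposable models whose gap is exponential in the number of attributes. For decomposable models, Dobra and Fienberg~\cite{df} gave sharp bounds on an entry of the full table. This is the case $Q=A$, where there is no gap. The gaps studied here come from the attributes outside $Q$.

The closest work is by Wald and Globerson~\cite{wg}. They express $\beta^*$ by the packing program of Lemma~\ref{lem:packing}, and observe that on a chain it is a maximum flow problem. Our segment networks, and the case $q\le2$, rest on that observation. A commented-out passage in the arXiv source of their paper also states a supermodular maximization formula for $\alpha^*$, which anticipates the fractional side of Proposition~\ref{prop:lower}. Padmanabhan and Natarajan~\cite{pn} give compact programs for tail probabilities under tree marginals. Both papers optimize over distributions.

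An integral packing is a capacitated matching in a hypergraph with one part per clique. The general bounds of F\"uredi~\cite{furedi} and of Aharoni, Erd\H{o}s and Linial~\cite{ael} therefore give linear and square-root estimates. These grow with the number of cliques, which is unbounded even for $q=w=3$. Theorem~\ref{thm:upper} removes that dependence. Our loop is in the spirit of iterative rounding for matroid intersection~\cite{lrs}. Theorem~\ref{thm:one} extends the intersecting case of F\"uredi's bound from stars to trees, and its extremal example is the standard one. The use of the largest Laplacian eigenvalue for fractional matchings is due to Aharoni, Berger and Meshulam~\cite{abm}. Lemma~\ref{lem:scheme} uses Burckel's idea of computing a Boolean map one coordinate at a time~\cite{burckel}.

\section{Conclusions and Future Work}
\label{sec:concl}

We determined, up to an absolute constant, how far the frequency bounds of a decomposable family can lie from those attained by data of the given size. We have not determined the constant. When $q-1$ is a prime power, the supremum of $\beta^*/\beta$ lies between $q-1$ and $2q-3$, and Theorem~\ref{thm:one} suggests that $q-1$ is the true value. A second question concerns the intersection of intervals from several families, as used in~\cite{th}, where one dataset would have to fit all the families at once.

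\begin{thebibliography}{99}
\bibitem{abm} Aharoni, R., Berger, E., Meshulam, R.: Eigenvalues and homology of flag complexes and vector representations of graphs. Geom. Funct. Anal. 15 (2005)
\bibitem{ael} Aharoni, R., Erd\H{o}s, P., Linial, N.: Optima of dual integer linear programs. Combinatorica 8 (1988)
\bibitem{ak} Atserias, A., Kolaitis, P.G.: Structure and complexity of bag consistency. In: PODS (2021). arXiv:2012.12126
\bibitem{burckel} Burckel, S.: Closed iterative calculus. Theoret. Comput. Sci. 158 (1996)
\bibitem{calders} Calders, T.: The complexity of satisfying constraints on databases of transactions. Acta Inform. 44 (2007)
\bibitem{df} Dobra, A., Fienberg, S.E.: Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. Proc. Natl. Acad. Sci. USA 97 (2000)
\bibitem{furedi} F\"uredi, Z.: Maximum degree and fractional matchings in uniform hypergraphs. Combinatorica 1 (1981)
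\bibitem{hailperin} Hailperin, T.: Best possible inequalities for the probability of a logical function of events. Amer. Math. Monthly 72 (1965)
\bibitem{hs} Ho\c{s}ten, S., Sturmfels, B.: Computing the integer programming gap. Combinatorica 27 (2007)
\bibitem{karp} Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations (1972)
\bibitem{kaski} Kaski, P., Mannila, H., Mohapatra, C.K.: Optimal union probability interval is NP-hard. arXiv:2605.03556 (2026)
\bibitem{lrs} Lau, L.C., Ravi, R., Singh, M.: Iterative Methods in Combinatorial Optimization. Cambridge University Press (2011)
\bibitem{lst} Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831 (2024)
\bibitem{pn} Padmanabhan, D., Natarajan, K.: Tree bounds for sums of Bernoulli random variables: a linear optimization approach. arXiv:1910.06321 (2019)
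\bibitem{sullivant} Sullivant, S.: Small contingency tables with large gaps. SIAM J. Discrete Math. 18 (2005)
\bibitem{tatti} Tatti, N.: Computational complexity of queries based on itemsets. Inform. Process. Lett. 98 (2006)
\bibitem{th} Tatti, N., Heikinheimo, H.: Decomposable families of itemsets. In: ECML PKDD (2008). arXiv:2006.09533
\bibitem{vorobev} Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory Probab. Appl. 7 (1962)
\bibitem{wg} Wald, Y., Globerson, A.: Robust conditional probabilities. In: NIPS (2017). arXiv:1708.02406
\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:packing}}

Take a nonzero weighting and a cell of positive weight. Moving outwards in the tree, choose in each clique a positive cell that agrees with the previous one on the separator. The cliques containing an attribute are connected, so the chosen cells are restrictions of one vector. Give that vector the smallest of their weights, and subtract this amount from all of them. What remains is a weighting with fewer positive cells. Induction proves the first claim, including integrality.

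The vectors with $Q=1$ in a consistent table give a packing on any subtree. Conversely, let $\mu$ be a packing on a subtree covering $Q$. Extend it, one clique at a time, to a weighting $\mu\le n$ on $\T$. This is possible because the weight of a separator cell is at most its count, and so can be distributed among the cells that extend it. Realize the weightings $\mu$ and $n-\mu$ by tables. Their sum is consistent, and all vectors used by the first table have $Q=1$. Each step preserves integrality. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Root $\T$. Form a network with a vertex of capacity $n(x)$ for each cell $x$ of each clique. Add uncapacitated arcs from each cell to the cells of the parent that agree with it, from the source to every cell that is not good, and from the cells of the root to the sink. Let $F\le N$ be the maximum flow value.

In a consistent table, every vector with $Q\ne1$ has a cell that is not good. Send the mass of the vector from that cell to the root along its own cells. This is a feasible flow, so $\alpha^*\ge N-F$.

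Conversely, split an integral maximum flow into $F$ unit paths. Take $N$ blank transactions and reserve one for each path. We fill in the cliques from the root downwards, so that the counts are correct and each reserved transaction follows its path. Consider a clique $C$ with separator $S$ towards its parent, where $S=\emptyset$ at the root. The attributes of $C\setminus S$ are still blank. A transaction whose path visits a cell $x$ of $C$ already agrees with $x$ on $S$, and we give it the value $x$. This uses $x$ at most $n(x)$ times. Each cell $s$ of $S$ is carried by exactly $n(s)$ transactions, so the others can be given the unused occurrences of the cells extending $s$. In the end all reserved transactions have $Q\neq1$. Hence $\alpha\le N-F\le\alpha^*\le\alpha$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

We work in the reduced tree and assume that it has $\ell\ge2$ leaves. Put
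\[
M=2^w,\qquad k=\sum_{B\text{ hub}}(d_B-1).
\]
The hubs of degree at least three satisfy $\sum(d_B-2)=\ell-2$, so there are at most $\ell-2$ of them. Hence $k\le2(\ell-2)\le2(q-2)$.

\begin{lemma}
\label{lem:glue}
Suppose that each hub $B$ has a nonnegative function $r_B$ on its cells, with total $\rho+\delta_B$. Suppose that each segment has weighted simple source--sink paths of total weight $\rho$, which put at most $r_B(x)$ on each cell $x$ of either of its hubs $B$. Then there are weighted bundles of total weight at least
\[
\rho-\sum_B(d_B-1)\delta_B
\]
that together use no path beyond its weight. If the data are integral, so are the weights of the bundles.
\end{lemma}

\begin{proof}
Start with the paths of one segment as partial bundles. Attach the other segments one at a time, keeping their union connected. Suppose that the next segment is attached at $B$. Let $a(x)$ be the weight of the partial bundles through a cell $x$ of $B$, and let $a'(x)$ be the weight of the new paths through $x$. Both are at most $r_B(x)$, so
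\[
\sum_x\min\{a(x),a'(x)\}\ge\sum_x\bigl(a(x)+a'(x)-r_B(x)\bigr)=\sum_xa(x)-\delta_B .
\]
For each $x$, keep weight $\min\{a(x),a'(x)\}$ on both sides and pair the two sides off, splitting weights where needed. This preserves integrality. Each hub $B$ serves as the point of attachment $d_B-1$ times. \qed
\end{proof}

We also use flow decomposition. Let $\mu,m$ be packings with $|\mu|>|m|$, and fix a segment. After reversing the arcs on which $\mu<m$, the absolute differences form a flow of value $|\mu|-|m|$. Decompose it into simple paths and cycles, and discard the cycles. We obtain:
\begin{quote}
$(*)$ Each segment has routes of $\mu-m$ of total weight $|\mu|-|m|$ that put at most $|\mu(x)-m(x)|$ on each arc $x$.
\end{quote}

\begin{lemma}
\label{lem:step}
Let $\mu$ be a packing that covers an integral packing $m$, and let $\rho=|\mu|-|m|>0$. Then there are an integral packing $m'$ with $|m'|=|m|+1$ and a packing $\mu'$ covering $m'$ such that
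\[
|\mu'|\ge|\mu|-k\min\{1,\,M/(4\rho)\}.
\]
\end{lemma}

\begin{proof}
Let $r_B$ be the restriction of $\mu-m$ to the hub $B$. It is nonnegative and has total $\rho$. By $(*)$ and Lemma~\ref{lem:glue}, there are bundles of routes of total weight $\rho$. They put at most $r_B(x)$ on each hub cell $x$, and hence exactly $r_B(x)$.

Take one of these bundles, let $x_B$ be its cell at $B$, and augment $m$ by one unit along it to obtain $m'$. On a forward arc we have $m(x)<\mu(x)\le\kappa(x)$, and on a backward arc $m(x)>\mu(x)\ge0$. Since $m$ and $\kappa$ are integral, the new flows are feasible. They agree at each hub $B$, where only $x_B$ has changed. Thus $m'$ is an integral packing of value $|m|+1$.

Write $t^+=\max\{t,0\}$ and put $\delta_B=(1-r_B(x_B))^+\le1$. We claim that some packing $\mu'$ covering $m'$ satisfies
\begin{equation}
\label{eq:loss}
|\mu'|\ge|\mu|-\sum_B(d_B-1)\delta_B .
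\end{equation}
If $\rho\le1$, take $\mu'=m'$. Otherwise apply $(*)$ to $\mu-m'$. The routes have total weight $\rho-1$ in each segment. They use hub cells only forwards, so at $B$ they are bounded by $(\mu-m')^+$, whose total on $B$ is $\rho-1+\delta_B$. Lemma~\ref{lem:glue} gives bundles of total weight at least $\rho-1-\sum_B(d_B-1)\delta_B$. Augment $m'$ along them by their weights to obtain $\mu'$. The flows agree at the hubs, and each $\mu'(x)$ lies between $m'(x)$ and $\mu(x)$, so $\mu'$ is a packing. Hub cells have only increased, so $\mu'$ covers $m'$. This proves~\eqref{eq:loss} for every choice of the bundle.

Now choose the bundle with probability proportional to its weight. Since $t(1-t)^+\le1/4$ for $t\ge0$, the expectation of $\delta_B$ is
\[
\frac1\rho\sum_x r_B(x)\,(1-r_B(x))^+\le\min\Bigl\{1,\frac{M}{4\rho}\Bigr\}.
\]
Some bundle makes the sum in~\eqref{eq:loss} at most its expectation. \qed
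\end{proof}

Start with $m=0$ and a packing $\mu$ of value $\beta^*$, and apply Lemma~\ref{lem:step} until $|\mu|=|m|$. This takes $T\le\beta$ steps, because each step raises $|m|$ by one. Each step lowers $|\mu|$ by at most $k$, so $\beta^*\le T+kT$. This is the first bound.

For the second bound we may assume $k>0$. Put $K=kM/4$, and let $\rho_j$ be the value of $|\mu|-|m|$ when $j$ steps remain. Then $\rho_0=0$, $\rho_T=\beta^*$, and $\rho_{j-1}\ge\rho_j-1-K/\rho_j$. We show by induction that $\rho_j\le j+\sqrt{2Kj}$. If this failed for some $j\ge1$, then
\[
\rho_{j-1}>j-1+\sqrt{2Kj}-\frac{K}{\sqrt{2Kj}}\ge j-1+\sqrt{2K(j-1)},
\]
where the last step follows by squaring. This contradicts the induction hypothesis. Therefore $\beta^*\le\beta+\sqrt{kM\beta/2}$, which is the second bound.

For the third bound, let $\mu$ be a packing of value $\beta^*$. With the capacities $\lceil\mu(x)\rceil\le\kappa(x)$, each segment has a flow of value $\beta^*$, and hence an integral flow of value $\rho=\lceil\beta^*\rceil$. Split it into directed unit paths. The function $r_B=\lceil\mu\rceil$ has total at most $\rho+M$ on each hub. The integral case of Lemma~\ref{lem:glue} now gives an integral packing of value at least $\beta^*-kM$.

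Finally, consider \textsc{RoundTree} on a junction tree of the maximal itemsets, which has at most $|A||\G|$ cells. The routes in $(*)$ put exactly $r_B(x)$ on each hub cell in every incident segment, so a bundle can be chosen greedily, one segment at a time. By~\eqref{eq:loss}, the optimum of the linear program drops by at most $k$ per round. The output therefore has value at least $\beta^*/(k+1)\ge\beta^*/(2q-3)$. There are at most $N$ rounds, and the proof of Lemma~\ref{lem:packing} turns the output into a dataset in polynomial time. \qed

\subsection*{Proof of Proposition~\ref{prop:two}}

Use a junction tree of the maximal itemsets. The itemsets of size two form a forest on $A$. Let $\mu$ be a packing of value $\beta^*$, with marginals $\mu_a$ and $\mu_{ab}$, and put $z=\lceil\beta^*\rceil$. A \emph{rounding} at an item $a$ is a pair of nonnegative integers $m_a(i)\le\lceil\mu_a(i)\rceil$, $i=0,1$, with sum $z$. A rounding always exists. It satisfies $m_a(I)\le\lceil\mu_a(I)\rceil$ for each of the four sets $I\subseteq\{0,1\}$.

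Given a rounding at $a$ and an edge $ab$, form the following network. The source is joined to each value $i$ of $a$ with capacity $m_a(i)$. The value $i$ is joined to each value $j$ of $b$ with capacity $\lceil\mu_{ab}(i,j)\rceil$. The value $j$ is joined to the sink with capacity $\lceil\mu_b(j)\rceil$.

Consider a cut, and let $I$ be the set of values of $a$ on the source side. The arcs leaving the source contribute $z-m_a(I)$. The other arcs contribute an integer that is at least $\mu_a(I)$, since $\mu$ sends this much from $I$ to the sink. So every cut has capacity at least $z$, and there is an integral flow of value $z$. It gives an integral table $m_{ab}\le\lceil\mu_{ab}\rceil$ whose marginals are $m_a$ and a rounding at $b$.

Start from one item in each component of the forest and propagate. Since $\lceil\mu\rceil\le\kappa$, the result is an integral packing of value $z\ge\beta^*$. \qed

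\subsection*{Proof of Lemma~\ref{lem:scheme}}

Encode the labels by vectors in $\{0,1\}^{w-1}$. A \emph{rewriting} replaces one coordinate by a Boolean function of the whole vector. Every map of the cube to itself is a composition of a number of rewritings that is polynomial in $h$. Indeed, exchanging two neighbouring vertices is a rewriting, and such exchanges generate all permutations. Sending one vertex to a neighbour and fixing the others is also a rewriting. Combined with permutations, it merges any two vertices. At most $h-1$ merges followed by a permutation produce any map.

Give each station a clique of $w-1$ attributes of its own, holding the label of the row. Suppose that the label at $v'$ is a function of the label at an adjacent station $v$. Write this function as a sequence of rewritings, adding trivial ones so that every coordinate is rewritten. Each rewriting stores its result in a new attribute, except that the last rewriting of a coordinate uses the corresponding attribute of $v'$. It contributes the clique consisting of the $w-1$ current attributes and the result. These cliques form a path from $v$ to $v'$.

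For each test $v$, add a query item $y_v$. It equals $1$ on exactly one row of each marked label, and on all rows with unmarked labels. Attach to $v$ a leaf clique consisting of the attributes of $v$ and $y_v$. Every attribute occupies a connected set of cliques, so we have a junction tree. Let $\G$ be the downward closure of its cliques, and let $D$ have one transaction for each row.

A consistent dataset uses only cells that occur in $D$. Its transactions therefore obey every rewriting, which gives (a). The counts at the stations give (b), and those at the leaf cliques give (c). For the last claim, set all query items of row $i$ to $1$ and give the resulting vector the weight $z(i)$. The marginals respect the capacities, by the assumption on $z$ at marked labels and by $z\le1$ elsewhere. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}}

Let $\Omega$ be the edge set of a $q$-partite $q$-uniform hypergraph, and take the least $w\ge2$ with $h\ge|\Omega|$. Form a star whose centre gives each edge its own label. The $i$th leaf is a test that labels an edge by its vertex in part $i$, with all labels marked.

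By (a) and (c), the central labels of the transactions with $Q=1$ form a matching. Conversely, every matching gives an integral packing. So $\beta$ is the matching number, and a consistent dataset yields a matching of size equal to its support. Maximum matching is $\mathbf{NP}$-hard for $q=3$~\cite{karp}. By \cite[Theorem~1.1]{lst}, for all sufficiently large $q$ it has no polynomial-time approximation within the factor $q/(12+\varepsilon)$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. \qed

\subsection*{Proof of Theorem~\ref{thm:large}}

If $N\le h$, no station uses more than $N$ labels. Otherwise no station uses more than $\max\{4,2b+1\}\le h$ labels. Of any two adjacent labellings, one refines the other. Thus $T(\Omega)$ is a scheme.

Each marked label belongs to two rows, so $z=1/2$ gives $\beta^*\ge N/2$. Each of the $N(g-1)/2$ pairs within groups occurs in exactly one matching, and no other pair occurs. Each matching has at least $b/2$ pairs. Hence there are at most $N(g-1)/b$ tests.

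Fix a consistent dataset and consider only its transactions with $Q=1$. Suppose that two of them have the labels $\{i\}$ and $\{j\}$ at a checker for $U$, where $i,j\in U$. Then $i\ne j$ by (b). By (a) and (c), no matching of that checker contains $\{i,j\}$.

We first claim that the labels $I$ and $J$ do not both occur at the root of $T(I,J)$. If $|I|=|J|=b$, two such transactions would by (a) have labels in $I$ and in $J$ at the checker, which we have just excluded. Otherwise, suppose that $I$ is split. By (a), the two transactions have the labels $I_s$ and $J$ at the child, for some $s\in\{0,1\}$. They then have the same labels at the root of $T(I_s,J)$, and induction applies.

Next we claim that at most $\max\{1,|I|/g\}$ transactions have the label $I$ at the root of $T(I)$. If $|I|=b$, their labels at the checker are rows from different groups, and the claim follows. Otherwise each of them has the label $I_0$ or $I_1$ at the child, and keeps it at the root of $T(I_0)$ or $T(I_1)$. If $|I|>g$, we add the two inductive bounds. If $|I|\le g$, each half occurs at most once, and the first claim shows that they do not both occur.

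Taking $I=\Omega$ gives $\beta\le u$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

The upper bound and the cases with zero gap follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:two}; a query of one item lies in a clique. Let $q,w\ge3$, put $h=2^{w-1}$, and let $v$ be the largest power of two not exceeding $u$. With $u'$ groups of size $g\ge4$, Theorem~\ref{thm:large} gives a gap of at least $u'(g/2-1)\ge u'g/4$. The query has at most $g-1$ items if $u'g\le h$, and at most $4u'g^2/h$ items otherwise.

Suppose first that $64v\le qh$. Take $u'=v$, and let $g$ be the largest power of two with $g\le q+1$ and $4vg^2\le qh$. Then $g\ge4$ and $|Q|\le q$. By maximality, $g>\min\{q/2,\sqrt{qh/v}/4\}$. Since $v>u/2$, the gap is at least
\[
\min\Bigl\{\frac{qv}{8},\frac{\sqrt{qhv}}{16}\Bigr\}
\ge\min\Bigl\{\frac{qu}{16},\frac{\sqrt{q2^wu}}{32}\Bigr\}\ge\frac{L}{32}.
\]

Suppose now that $64v>qh$. Take $g=4$, and let $u'$ be the largest power of two not exceeding $\max\{1,qh/64\}$. Then $u'\le u$. If $4u'\le h$, we have $|Q|\le3\le q$. Otherwise $u'>1$, and $|Q|\le64u'/h\le q$. The gap is at least $u'>qh/128=q2^w/256\ge L/256$. \qed

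\subsection*{Proof of Theorem~\ref{thm:one}}

We may assume that the reduced tree has $\ell\ge2$ leaves, and we root it at one of them. Let $\T_C$ be the subtree rooted at $C$, and let $\ell_C\ge1$ be its number of childless cliques. At the root, $\ell_C=\ell-1\le q-1$.

Let $\mu$ be a packing of value $\beta^*$. By Lemma~\ref{lem:packing}, it is realized by a finite set $P$ of vectors $s$ with weights $p_s>0$. We call them \emph{points}. Splitting a point into two copies if necessary, assume $|P|\ge2$. For a graph $G$ on $P$, define
\[
\lambda(G)=\max_{f\ne0}\ \frac{\sum_{\{s,t\}\in G}p_sp_t(f_s-f_t)^2}{\sum_sp_sf_s^2}.
\]
This is the largest eigenvalue of the operator $(\Delta_Gf)_s=\sum_{t:\{s,t\}\in G}p_t(f_s-f_t)$, which is self-adjoint for the weights $p$. The quantity $\lambda$ is monotone under adding edges and subadditive under unions of graphs.

Join two distinct points in $G_C$ if their two cells in $C$, counted with multiplicity, do not extend to an integral packing of value two on $\T_C$. We prove $\lambda(G_C)\le\ell_C$ from the leaves upwards.

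For a child $C'$ of $C$, join two distinct points in $H_{C'}$ if their two cells in the separator $C\cap C'$ are not the marginal of an integral packing on $\T_{C'}$. Then $H_{C'}\subseteq G_{C'}$. Hence the union $H$ of these graphs satisfies $\lambda(H)\le\ell_C$; it is empty if $C$ has no children. For a cell $x$ of $C$, let $P_x$ be the class of points with that cell. The adjacency of distinct points in $H$ depends only on their classes. The graph $G_C$ is obtained from $H$ by making every class with $\kappa(x)=1$ complete.

The functions on $P$ split orthogonally into the functions constant on each class and, for each $x$, the functions supported on $P_x$ with weighted mean zero. All these spaces are invariant under both $\Delta_H$ and $\Delta_{G_C}$. The two operators can differ only on the space of a class with $\kappa(x)=1$. There $\Delta_{G_C}$ is multiplication by $\mu(x)+\nu$, where $\nu$ is the weight of the neighbours of $P_x$ outside $P_x$.

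If $\nu=0$, this eigenvalue is $\mu(x)\le1\le\ell_C$. If $\nu>0$, then $H$ contains all edges between $P_x$ and these neighbours. Take $f=\nu$ on $P_x$, $f=-\mu(x)$ on the neighbours, and $f=0$ elsewhere. This gives
\[
\ell_C\ge\lambda(H)\ge\frac{\mu(x)\,\nu\,(\mu(x)+\nu)^2}{\mu(x)\nu^2+\nu\mu(x)^2}=\mu(x)+\nu,
\]
which completes the induction.

Since $\beta=1$, the graph at the root is complete. Its largest eigenvalue is $\sum_sp_s=\beta^*$, so $\beta^*\le q-1$.

For equality, take an affine plane of order $q-1$. Regard its points as the edges of a hypergraph whose vertices are the lines and whose $q$ parts are the parallel classes. Use the star from the proof of Proposition~\ref{prop:hard}. Any two points lie on a line, so $\beta=1$. The weights $z=1/(q-1)$ have total $1$ on every line and give $\beta^*\ge q-1$. \qed

\end{document}
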